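# A Short Proof for Metric r-Gather in MapReduce

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $r$-gather problem asks for a partition of a metric space into clusters of at least $r$ points with the smallest possible radius. Aghamolaei, Ghodsi and Miri state a $(3+\epsilon)$-approximation that takes $O(1/\epsilon)$ MapReduce rounds.

We show that one exchange with a central server is enough. A single short lemma gives the factor $11/4$ in three rounds, on every input for which their algorithm obeys its stated memory bound.

That bound fails on some inputs. For these we prove the factor $3+\epsilon$ in $O(1/\epsilon)$ rounds when the space exponent of the model is at least $2/3$. For an arbitrary exponent we prove only the factor $6$ on these inputs.

## 1 Introduction

A table is **$k$-anonymous** if each record is indistinguishable from at least $k-1$ others [13]. Aggarwal et al. [2] turned this requirement into a clustering problem, **$r$-gather**, and gave a sequential 2-approximation.

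**Definition 1.1** *Let $(P,d)$ be a metric space with $n\ge r$ points. An $r$-gather is a partition of $P$ into clusters of at least $r$ points, each with a center in $P$. Its radius is the largest distance from a point to the center of its cluster. The minimum radius is denoted by $R^*$.*

The main theorem of Aghamolaei, Ghodsi and Miri [4, Theorem 6] says that a deterministic algorithm, which we call AGM, finds a $(3+\epsilon)$-approximation in $O(1/\epsilon)$ rounds. It uses $p$ servers of memory $m\ge pk^2$, where $k$ exceeds the number of optimal clusters. (The abstract of the proceedings version states the factor $4+\epsilon$. We treat the stronger claim.) AGM has three parts: a 16-approximation, a distributed decider that classifies centers as dense or sparse, and a search that calls the decider on many radii.

Our proof needs none of these distributed stages. Each server sends one weighted summary, and a central server finishes the job. If the summary moves no point by more than $\delta$, the resulting radius is at most $2R^*+2\delta$ (Lemma 3). The first summary that AGM's decider collects already has $\delta\le 3R^*/8$ (Theorem 2).

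The memory claim of [4] needs a correction: on a star metric, AGM sends the whole input to one server. Our main result covers the inputs on which that claim holds. Section 5 treats all metrics, using the replication that the model allows. We do not prove the factor $3+\epsilon$ for all metrics without replication, and the star shows that AGM does not achieve this either. Table 1 lists the results. We do not consider outliers.

Table 1: Summary of results. The new results need only $pk\le m$.

| Conditions | Rounds | App. | Refs |
|---|---|---|---|
| AGM obeys its memory bound | $O(1/\epsilon)$ | $3+\epsilon$ | stated in [4] |
| AGM obeys its memory bound | 3 | $11/4$ | Thm. 4 |
| any metric | 3 | 6 | Thm. 4 |
| any metric, space exponent $\ge 2/3$ | $O(1/\epsilon)$ | $3+\epsilon$ | Thm. 6 |
| any metric, clusters may overlap | 1 | 2 | Sec. 4.2 |

The ingredients are known. Choosing separated centers and filling them by a flow is the method of Aggarwal et al. [2]. Weighted summaries for size constraints are the mapping coresets of Bateni et al. [6], and summaries finer than the optimal radius appear in [3, 9]. Section 5 combines Armon's 3-approximation [5], the threshold greedy rule for set cover (see [10]), and a grid of servers as used for joins [1]. Algorithms with much smaller servers, but weaker factors and more rounds, are known for Euclidean [11] and doubling [8] metrics.

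## 2 Preliminaries

Fix an optimal $r$-gather with at most $k$ clusters. Two points of an optimal cluster are at distance at most $2R^*$. Let $B(x,\rho)=\{y\in P: d(x,y)\le\rho\}$. A set $T$ *covers $X$ within $\rho$* if $X\subseteq\bigcup_{t\in T}B(t,\rho)$. A set is *$\rho$-separated* if its pairwise distances exceed $\rho$. A maximal $\rho$-separated subset of $X$ covers $X$ within $\rho$.

### 2.1 MapReduce

Like [4], we use the MPC model [7]. The input is split evenly but otherwise arbitrarily into sets $P_1,\dots,P_p$, one per server, where $p\le n$. In a round, each server computes locally and then exchanges messages. It may store, send and receive $O(m)$ words, where $m=\Theta(n/p^{1-\gamma})$ and $\gamma\in[0,1]$ is the *space exponent*.

A point or a number takes one word, and a server can evaluate distances only between points it holds. We assume $pk\le m$.

### 2.2 k-Center

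Gonzalez's algorithm GMM [12] orders a set $X$ as $x_1,x_2,\dots$, where each point is farthest from the set of its predecessors. We fix the starting point and tie-breaking rule once and for all. Let $\delta_j$ be the least radius within which the first $j$ points cover $X$. For $j\ge|X|$, this prefix is all of $X$.

**Lemma 1** *For $j<|X|$, the points $x_1,\dots,x_{j+1}$ are pairwise at least $\delta_j$ apart. If $X\subseteq P$ and $j\ge k$, then $\delta_j\le 2R^*$.*

**Proof.** For $a<b\le j+1$ we have $d(x_a,x_b)\ge\delta_{b-1}\ge\delta_j$. If $k\le j<|X|$, two of these points share an optimal cluster. If $j\ge |X|$, then $\delta_j=0$. □

## 3 Lower Bound on the Memory of AGM

This section determines how much data AGM collects. It is used only to compare the two algorithms.

AGM begins as follows [4, Algorithms 3–6]. It takes the union $S$ of the first $k$ GMM points of each $P_i$, and orders $S$ by GMM as $c_1,c_2,\dots$. Let $j\le k$ be the first index for which assigning $P$ to the nearest of $c_1,\dots,c_j$ gives some center fewer than $r$ points. If there is no such index, we take $j=k+1$. Let $UB$ be the least radius within which $c_1,\dots,c_{j-1}$ cover $P$.

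In the first call of the decider, each server sends to one server a GMM prefix that covers $P_i$ within $UB/16$. The memory analysis of [4] counts at most $k$ points for each prefix.

**Theorem 2** *These prefixes cover the sets $P_i$ within $3R^*/8$.*

**Proof.** Suppose $j\le k$. If $c_1,\dots,c_j$ were $4R^*$-separated, each would be the unique nearest center for its entire optimal cluster, contrary to the choice of $j$. So by Lemma 1, $c_1,\dots,c_{j-1}$ cover $S$ within $4R^*$. If $j=k+1$, Lemma 1 gives this directly. Since $S$ covers $P$ within $2R^*$, we have $UB\le 6R^*$. □

For example, take a star whose leaves are at distance 1 from the hub and 2 from each other, and let $r=n$. Then $R^*=1$ and we may take $k=2$, but by Theorem 2 one server receives all $n$ points. Thus $pk^2\le m$ does not imply the memory bound of AGM. That bound is a further assumption on the input.

## 4 r-Gather in MapReduce

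Algorithm 1 summarizes each $P_i$ by the longest GMM prefix that fits its share of the central memory.

**Algorithm 1** $r$-Gather

*In parallel, on each server $i$:*

1. Let $T_i$ be the first $\lfloor m/p\rfloor$ GMM points of $P_i$.
2. Map each $x\in P_i$ to a nearest point $\pi(x)\in T_i$.
3. Send each $t\in T_i$, with its weight $w(t)=|\pi^{-1}(t)|$, to the central server.

*On the central server:*

4. Run Algorithm 2 on $T=\bigcup_iT_i$. Send each nonzero $y(c,t)$ to the server of $t$.

*In parallel, on each server $i$:*

5. For each $t\in T_i$, split $\pi^{-1}(t)$ so that each center $c$ gets $y(c,t)$ points.

### 4.1 Cluster Assignment via Max. Flow

For $C\subseteq T$ and $\tau\ge0$, the network $N(C,\tau)$ has a source, a copy of $C$, a copy of $T$, and a sink. Its edges are:

- source $\to c$, of capacity $r$, for $c\in C$;
- $c\to t$, of infinite capacity, whenever $d(c,t)\le\tau$;
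- $t\to$ sink, of capacity $w(t)$, for $t\in T$.

**Algorithm 2** Assign

For each $\tau\in\{d(t,t'):t,t'\in T\}$, in increasing order:

1. Choose a maximal $\tau$-separated set $C\subseteq T$.
2. Find an integral maximum flow in $N(C,\tau)$, and let $y(c,t)$ be its value on $c\to t$.
3. If the flow has value $r|C|$, add the unused weight of each $t$ to $y(c,t)$ for some $c\in C$ within $\tau$ of $t$, and return $C$ and $y$.

The center needed in step 3 exists because $C$ is maximal.

### 4.2 Analysis

Let $\delta=\max_{x\in P}d(x,\pi(x))$.

**Lemma 3** *Algorithm 2 stops at some $\tau\le 2R^*+\delta$. The resulting partition is an $r$-gather of radius at most $\tau+\delta$.*

**Proof.** When the algorithm stops, every center has weight at least $r$. Each $x$ goes to a center within $\tau$ of $\pi(x)$, and hence within $\tau+\delta$ of $x$.

Now let $\tau$ be the largest candidate not exceeding $2R^*+\delta$. It exists because $0$ is a candidate. Two points of $T$ are within $\tau$ exactly when they are within $2R^*+\delta$. Hence $C$ is $2R^*$-separated, so the optimal clusters $O_c$ containing the points $c\in C$ are disjoint. For $x\in O_c$,
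$$d(c,\pi(x))\le d(c,x)+d(x,\pi(x))\le 2R^*+\delta,$$
so $c\to\pi(x)$ is an edge. Choose $r$ points from each $O_c$, and for each chosen $x$ send one unit along source $\to c\to\pi(x)\to$ sink. No point is chosen twice, so the capacities $w(t)$ are respected. This flow has value $r|C|$, and the algorithm stops at $\tau$ or earlier. □

**Theorem 4** *Algorithm 1 is deterministic and uses three rounds, memory $O(m)$ and polynomial time. It is always a 6-approximation. It is an $11/4$-approximation whenever the first decider call of AGM collects at most $m/p$ points per server, and in particular whenever the bound of $k$ points stated in [4] holds.*

**Proof.** By Lemma 3, the radius is at most $2R^*+2\delta$. Since $\lfloor m/p\rfloor\ge k$, Lemma 1 gives $\delta\le2R^*$. If the prefixes of AGM have at most $m/p$ points, they are contained in our sets $T_i$, and Theorem 2 gives $\delta\le3R^*/8$.

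The central server receives $|T|\le m$ weighted points and recomputes edges from distances as needed. It finds each flow by at most $n$ augmentations. After each one, it removes cycles from the support of $y$ by alternately adding and subtracting flow around them. The support is then a forest, so both the flow and the reply take $O(m)$ words. □

Lemma 3 does not depend on how the summary was chosen. So if AGM's prefixes have unequal sizes but still fit on one server, running Algorithm 2 on those prefixes also gives the factor $11/4$ in $O(1)$ rounds.

The two displayed conditions in [4, Definition 1.1] only require the balls around the centers to cover $P$ and to contain at least $r$ points each. Read literally, they allow clusters to overlap, and that version is easy on every input. Suppose its optimum has radius $R^\circ$ and at most $k$ balls. The proof of Lemma 1 shows that $T$ covers $P$ within $2R^\circ$, and each $B(t,2R^\circ)$ contains an optimal ball. So $T$ itself is a 2-approximate set of centers.

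## 5 r-Gather in MapReduce with Replication

We now handle every metric, including those on which AGM runs out of memory. Fix a positive integer $q$ with
$$q^2\le p,\qquad n/q=O(m),\qquad kq^3\le m. \tag{1}$$
If $\gamma\ge2/3$, then $q=\lfloor p^{1/3}\rfloor$ qualifies. If $\gamma\ge1/2$ and $kp^{3/2}\le m$, then $q=\lfloor\sqrt p\rfloor$ qualifies.

Group the sets $P_i$ into blocks $Q_1,\dots,Q_q$ of $O(n/q)$ points. Label $q^2$ servers by pairs $(a,b)$, and send $Q_a\cup Q_b$ to server $(a,b)$.

### 5.1 r-Gather Decider

For a given radius $R$, call a point $f$ *dense* if $|B(f,R)|\ge r$.

**Algorithm 3** Decider($R$)

1. Determine which points are dense.
2. Each server $(a,b)$ starts with its copy of $Q_a$ unmarked. While some dense $f\in Q_b$ has at least $q^2$ unmarked points of $Q_a$ within $R$, the server selects $f$ and marks those points.
3. Let $L$ be the set of points marked by no server. Return FAIL if $|L|>kq^3$, or if some point of $L$ has no dense point within $R$. Otherwise, select one such dense point for each point of $L$.
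4. Collect the set $F$ of selected points on one server. Choose a maximal $2R$-separated set $C\subseteq F$, and assign every point of $P$ to its nearest point in $C$.

**Lemma 5** *If Algorithm 3 does not fail, it returns an $r$-gather of radius at most $3R$. It does not fail when $R\ge R^*$.*

**Proof.** The set $F$ covers $P$ within $R$, and $C$ covers $F$ within $2R$. Since $C$ is $2R$-separated, each $c\in C$ receives all of $B(c,R)$, which has at least $r$ points.

If $R\ge R^*$, every optimal center is dense, so every point has a dense point within $R$. Let $O$ be an optimal cluster with center in $Q_b$. Server $(a,b)$ leaves fewer than $q^2$ points of $O\cap Q_a$ unmarked, since otherwise it could select that center. Summing over $a$ and $O$ gives $|L|\le kq^3$. □

### 5.2 Analysis

**Theorem 6** *Suppose some $q$ satisfies (1), as is the case when $\gamma\ge2/3$. For $0<\epsilon\le1$, metric $r$-gather has a deterministic $(3+\epsilon)$-approximation with $O(1/\epsilon)$ rounds and memory $O(m)$.*

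**Proof.** Run Algorithm 1 and let $U$ be the radius of its output, so that $U/6\le R^*\le U$. Call Algorithm 3 with $R=(1+\epsilon/3)^jU/6$ for $j=0,1,\dots$ until it succeeds. By Lemma 5, this takes $O(1/\epsilon)$ calls and ends with $R\le(1+\epsilon/3)R^*$. The radius is then at most $(3+\epsilon)R^*$.

It remains to implement a call in $O(1)$ rounds. The $q$ servers of a row or column can combine $O(1)$ words per point of their common block with load $O(m)$. Each takes a $1/q$ share of the block, receives the $q$ reports on each point of that share, and sends back the results. In step 1 this sums the counts $|B(f,R)\cap Q_a|$ over $a$. In step 3 it combines the marks and finds the dense neighbors. The failure test then needs $O(1)$ words from each server.

Server $(a,b)$ selects at most $|Q_a|/q^2$ points in step 2. Hence $|F|\le n/q+kq^3=O(m)$. To broadcast $C$, split it evenly among the $p$ servers and let each forward its piece to all the others. □

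## 6 Conclusion and Open Problems

A weighted summary with displacement $\delta$ yields an $r$-gather of radius at most $2R^*+2\delta$. Whenever AGM fits in memory, this fact gives a smaller factor than AGM in a constant number of rounds.

The remaining question is whether the factor $3+\epsilon$ can be reached in $O(1/\epsilon)$ rounds for disjoint clusters in every metric, with only $O(n/p+pk^2)$ memory per server. Our bound in that setting is 6.
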